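\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\mathbb S}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wl}{W^{1,2}_{\infty,\mathrm{loc}}}

\begin{document}

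\title{\large\bf An Evans--Krylov Theorem for Convex--Concave Constrained Linear-Quadratic Games with Jumps and Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider zero-sum stochastic linear-quadratic (SLQ) games for jump-diffusions with a state of any dimension. Each control is confined to a closed convex set containing the origin, for instance a cone, and both players act on the drift, the diffusion and the jumps. The coefficients are deterministic and H\"older continuous in time, and the jump intensity is finite. The Isaacs equation of such a game is in general neither convex nor concave in the Hessian. Under the uniform convexity--concavity condition, we prove that the value function is nevertheless a classical solution, three times differentiable in the state, near every point before the terminal time at which the Brownian noise is nondegenerate. If the noise is nondegenerate everywhere, the open-loop saddle point is generated by a locally Lipschitz feedback, which is also a closed-loop saddle point. For cone constraints and linear dynamics, nondegeneracy is needed only away from the origin and modulo the radial direction. The proof shows that a Legendre transform turns the Isaacs equation into a concave equation. For compact control sets, constant coefficients and everywhere nondegenerate noise, uniform convexity for the minimizer alone gives classical solutions of both the upper and the lower Isaacs equation.

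\section{Introduction}

Fix $T>0$. On a complete probability space, let $W=(W_1,\dots,W_d)$ be a Brownian motion and let $N$ be an independent Poisson random measure on $[0,T]\times U_0$ with intensity $dt\,\nu(dz)$, where $\nu(U_0)<\infty$. We write $\widetilde N$ for the compensated measure and $\mathbb F$ for the augmented filtration of $(W,N)$.

The state takes values in $\RR^n$ and solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t)\\
&\qquad+\int_{U_0}\gamma(t,z,X(t-),u(t))\,\widetilde N(dt,dz),\qquad t\in[s,T],\\
X(s)&=x.
\end{aligned}\right.
\end{equation}
Here $u=(u_1,u_2)\in\RR^{m_1}\times\RR^{m_2}$, the matrix $\sigma$ has columns $\sigma_1,\dots,\sigma_d$, and
\begin{gather*}
b=A(t)x+B(t)u+b^0(t),\qquad \sigma_j=C_j(t)x+D_j(t)u+\sigma_j^0(t),\\
\gamma=E(t,z)x+F(t,z)u+\gamma^0(t,z).
\end{gather*}
For $k=1,2$, let $\Pi_k\subseteq\RR^{m_k}$ be closed and convex with $0\in\Pi_k$, and put $\Pi=\Pi_1\times\Pi_2$. Player $k$ chooses from the set $\cU_k$ of predictable $\Pi_k$-valued processes with $\|u_k\|^2:=\EE\int_s^T|u_k|^2dt<\infty$. Player 1 minimizes and Player 2 maximizes
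\begin{equation}\label{cost}
J(s,x;u_1,u_2)=\EE\Big[\int_s^T\ell(t,X(t),u(t))\,dt+\ip{GX(T)}{X(T)}\Big],
\end{equation}
where $\ell(t,x,u)=\ip{Q(t)x}{x}+\ip{R(t)u}{u}$. We speak of the \emph{conic case} when $\Pi_1,\Pi_2$ are cones and $b^0,\sigma^0_j,\gamma^0$ vanish.

\medskip
\noindent\textbf{Problem (C-ZLQJ).} Find a saddle point of $J(s,x;\cdot,\cdot)$ on $\cU_1\times\cU_2$, and generate it by a state feedback for which the closed-loop equation is well posed.
\medskip

Without constraints the value is quadratic in $x$, and the feedback comes from a matrix Riccati equation; see Sun and Yong \cite{SY}. Sun \cite{Sun} solved that equation under the uniform convexity--concavity condition (UCC), by enclosing its solution between those of two one-player equations.

With cone constraints, the Riccati method relies on a scalar state. A positively $2$-homogeneous function on $\RR$ is determined by two numbers, and this leads to the extended Riccati equations of Chen and Zhou \cite{CZ}, Hu and Zhou \cite{HZ} and, with jumps, Hu, Shi and Xu \cite{HSX}. The work closest to ours, and its starting point, is that of Tang, Li and Xiong \cite{TLX}. They study the conic game with $n=1$ and random coefficients. They obtain the open-loop saddle point under UCC, represent it by a piecewise linear feedback when their Riccati system has a positive bounded solution, and solve the system under sign and decoupling conditions.

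For $n\ge2$ the value is in general no longer described by two numbers, and one has to work with the Isaacs equation. Since the controls enter $\sigma$, the candidate feedback depends on the Hessian of the value function. The viscosity theory of Fleming and Souganidis \cite{FS} does not provide this Hessian. For one player and nondegenerate noise it is provided by the theorem of Evans \cite{Ev} and Krylov \cite{Kr82}, which requires convexity or concavity in the Hessian. Other one-player results are the $C^{1,1}$ estimates of \cite{DSW} and the classical solutions of \cite{LY} for unconstrained linear-convex problems. For two players there is no general theorem of this kind. Every uniformly elliptic equation in the Hessian can be written in Isaacs form, and Nadirashvili, Tkachev and Vl\u{a}du\c{t} \cite{NV,NTV} found such equations, in dimension five and higher, having solutions with bounded but discontinuous Hessian. H\"older continuity of the Hessian is known for special nonconvex classes, such as those in \cite{CC03,CY,SW}. To our knowledge, constrained SLQ games have not been shown to belong to any of them.

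Our observation is that the minimizer's convexity, together with the affine dependence of $\sigma$ on the control, makes the Isaacs operator convex in the \emph{inverse} of a shifted Hessian. The shift is given by the minimizer's own unconstrained Riccati equation. The Legendre transform of the shifted value function therefore solves a concave equation. The ingredients have precedents. Convexity in the inverse Hessian is the structure condition of Alvarez, Lasry and Lions \cite{ALL}. Transformations of Legendre type are used to prove regularity for geometric equations in \cite{Yuan,SW}. Duality reduces a robust utility problem to a control problem in \cite{HS}.

To state the results, we call a point $(t,x)$ \emph{nondegenerate} if
\begin{equation}\label{nd}
\text{the columns of }\ \widehat\sigma(t,x,u)\ \text{ span $\RR^n$ for every }u\in\Pi,
\end{equation}
where $\widehat\sigma=(\sigma_1,\dots,\sigma_d,x)$ in the conic case and $\widehat\sigma=\sigma$ otherwise. An independent additive noise of full rank, however small, makes every point nondegenerate. In the conic case, \eqref{nd} holds for all $x\ne0$ if $n=1$, or if the matrices $C_j$ with $D_j=0$ include a basis of the skew-symmetric matrices.

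We prove three results, all for deterministic coefficients that are H\"older continuous in time. First, under UCC the value function is a classical solution of the Isaacs equation, with three H\"older continuous space derivatives, near each nondegenerate point with $t<T$ (Theorem \ref{main}(i)). No smallness or decoupling condition is added to UCC. Second, if all points are nondegenerate, apart from $x=0$ in the conic case, Problem (C-ZLQJ) is solved by a locally Lipschitz feedback. In the conic case this feedback is positively homogeneous and globally Lipschitz in $x$ for $t<T$. For degenerate noise we obtain approximate saddle points in locally Lipschitz feedbacks (Theorem \ref{main}(ii), (iii)). Third, for compact control sets, constant coefficients and everywhere nondegenerate noise, the concavity half of UCC can be dropped, and both Isaacs equations still have unique classical solutions of quadratic growth (Theorem \ref{onesided}). Random coefficients, which \cite{TLX} allows for $n=1$, are not treated here.

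Section 2 collects notation and the cited regularity results. Section 3 gives the open-loop saddle point and two quadratic barriers. Section 4 derives the feedback from a regular solution of the Isaacs equation. Section 5 constructs that solution.

\section{Preliminaries}

Let $\Sym^n$ be the space of symmetric $n\times n$ matrices, ordered by $\preceq$. The symbols $\nabla$ and $\nabla^2$ refer to the space variable unless a subscript says otherwise. The constant $K$ may change from line to line.

For an open set $O\subseteq\RR^{1+n}$ and $\alpha\in(0,1)$, $C^\alpha(O)$ is the H\"older space for the parabolic distance $|t-t'|^{1/2}+|x-x'|$. We write $f\in C^{2+\alpha}(O)$ if $f,f_t,\nabla f,\nabla^2f\in C^\alpha(O)$. We write $f\in\Wl(O)$ if $f$ is continuous and its weak derivatives $f_t,\nabla f,\nabla^2f$ are locally bounded. For $0<\lambda\le\Lambda$, Pucci's operator is the concave function
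\[
\cM^-(S)=\min\{\tr(aS):\ \lambda I\preceq a\preceq\Lambda I\},\qquad S\in\Sym^n.
\]

\begin{assume}\label{A1}
All coefficients in \eqref{state} and \eqref{cost} are deterministic, bounded and Borel measurable, and $Q,R,G$ are symmetric. For some $\beta\in(0,1)$, they are H\"older continuous in $t$ with exponent $\beta/2$, uniformly in $z$.
\end{assume}

Let $\eta>0$. A $C^1$ function $f(u_1,u_2)$ on a product of Hilbert spaces is called \emph{$\eta$-convex--concave} if $f-\eta|u_1|^2$ is convex in $u_1$ and $f+\eta|u_2|^2$ is concave in $u_2$.

\begin{lemma}\label{saddle}
Let $\cA_1,\cA_2$ be closed convex sets containing $0$. An $\eta$-convex--concave function $f$ has a unique saddle point $\hat u$ on $\cA_1\times\cA_2$, and on this set
\begin{equation}\label{gap}
f(\hat u_1,u_2)+\eta|u_2-\hat u_2|^2\le f(\hat u)\le f(u_1,\hat u_2)-\eta|u_1-\hat u_1|^2 .
\end{equation}
If $f'$ is another such function, with saddle point $\hat u'$, then
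\begin{equation}\label{stab}
2\eta|\hat u|\le|\nabla_uf(0)|,\qquad 2\eta|\hat u-\hat u'|\le|\nabla_uf(\hat u')-\nabla_uf'(\hat u')|.
\end{equation}
\end{lemma}

\begin{proof}
Existence is \cite[Chapter VI, Proposition 2.2]{ET}. Put $\Gamma=(\nabla_{u_1}f,-\nabla_{u_2}f)$. A saddle point satisfies $\ip{\Gamma(\hat u)}{u-\hat u}\ge0$ on $\cA_1\times\cA_2$, which gives \eqref{gap}. Adding the tangent inequalities in each variable gives $\ip{\Gamma(u)-\Gamma(\hat u)}{u-\hat u}\ge2\eta|u-\hat u|^2$. Hence $2\eta|u-\hat u|^2\le\ip{\Gamma(u)}{u-\hat u}$. The choice $u=0$ gives the first bound in \eqref{stab}. The choice $u=\hat u'$, with $\ip{\Gamma'(\hat u')}{\hat u'-\hat u}\le0$, gives the second bound and uniqueness.
\end{proof}

\begin{lemma}\label{taylor}
Let $f\in\Wl(O)$. Then $\nabla f$ is locally Lipschitz for the parabolic distance. At almost every $(t,x)\in O$,
\[
f(t+r,x+y)=f+f_t\,r+\ip{\nabla f}{y}+\tfrac12\ip{\nabla^2f\,y}{y}+o(|r|+|y|^2).
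\]
\end{lemma}

\begin{proof}
Comparing $\nabla f$ with difference quotients of step $a$ gives $|\nabla f(t,x)-\nabla f(t',x)|\le K(a+|t-t'|/a)$. Take $a=|t-t'|^{1/2}$ to get the first claim. Next let $(t,x)$ be a Lebesgue point of $(f_t,\nabla^2f)$ for parabolic cylinders. The functions
\[
(r,y)\mapsto a^{-2}\big[f(t+a^2r,x+ay)-f(t,x)-a\ip{\nabla f(t,x)}{y}\big]
\]
and their space gradients are locally bounded and equicontinuous as $a\downarrow0$. Each limit has the constant derivatives $f_t(t,x)$ and $\nabla^2f(t,x)$, and vanishes with its gradient at the origin. This identifies the limit and proves the expansion.
\end{proof}

We use the following known results.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(i)] Let $\cG:O\times\Sym^n\to\RR$ be concave in $S$, with
\[
\lambda\tr S'\le\cG(t,y,S+S')-\cG(t,y,S)\le\Lambda\tr S'\qquad\text{for }S'\succeq0.
\]
Suppose the $C^\beta$ seminorm of $\cG(\cdot,\cdot,S)$ is bounded independently of $S$. If $f\in\Wl(O)$ solves $f_t+\cG(t,y,\nabla^2f)=0$ a.e., then $f\in C^{2+\alpha}_{\rm loc}(O)$ for some $\alpha=\alpha(n,\lambda,\Lambda,\beta)\in(0,\beta]$.
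\item[(ii)] Let $f\in C^{2+\alpha}(O)$ solve $f_t+\tr(a\nabla^2f)+\ip{a_1}{\nabla f}+a_0=0$, with $a\succeq\lambda I$. For $O'\Subset O$, the norm of $f$ in $C^{2+\alpha}(O')$ is bounded in terms of $n,\alpha,\lambda,O',O$, $\sup|f|$ and the $C^\alpha(O)$ norms of $a,a_1,a_0$.
\item[(iii)] Let $f$ be convex on an open ball of $\RR^n$ and satisfy $\cM^-(\nabla^2f)\le K_0$ in the viscosity sense, where $K_0\ge0$. Then $f$ is $C^{1,1}$, with $|\nabla^2f|\le K(n,\lambda,\Lambda)K_0$.
\end{enumerate}
\end{theorem}

Part (i) is the Evans--Krylov theorem with H\"older coefficients. It is proved for viscosity solutions in \cite{Wang}, and a.e.\ solutions in $\Wl$ are viscosity solutions by \cite{CKS}. Part (ii) is the interior Schauder estimate \cite[Chapter 8]{Kr96}. Part (iii) is \cite[Lemma 3.3]{CC}, applied at each point after subtracting a supporting affine function.

\section{Open-loop solvability}

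Let $\widetilde J(s,x;u_1,u_2)$ denote the functional \eqref{cost} for the system with $b^0,\sigma_j^0,\gamma^0$ replaced by zero. The following is the condition used in \cite{Sun,TLX}.

\begin{assume}[UCC]\label{A2}
There is $\delta>0$ such that, for all square-integrable predictable processes $u_k$ with values in $\RR^{m_k}$,
\[
\text{(a)}\quad\widetilde J(0,0;u_1,0)\ge\delta\|u_1\|^2,\qquad\qquad
\text{(b)}\quad\widetilde J(0,0;0,u_2)\le-\delta\|u_2\|^2 .
\]
\end{assume}

\begin{proposition}\label{open}
Under Assumptions \ref{A1} and \ref{A2}, $J(s,x;\cdot,\cdot)$ is $\delta$-convex--concave and has a unique saddle point $u^*$ on $\cU_1\times\cU_2$.
\end{proposition}

\begin{proof}
The functional is a continuous polynomial of degree two in $u$. Its quadratic part is $\widetilde J(s,0;u)$, which equals $\widetilde J(0,0;u)$ when $u$ is extended by zero to $[0,s)$. Apply Lemma \ref{saddle}.
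\end{proof}

We call $u^*$ the \emph{open-loop saddle point} and $V(s,x)=J(s,x;u^*)$ the \emph{value function}.

For $P\in\Sym^n$ define the quadratic form
\begin{align*}
q(t,P;x,u)={}&\ell(t,x,u)+2\ip{Px}{Ax+Bu}+\sum_j\ip{P(C_jx+D_ju)}{C_jx+D_ju}\\
&+\int_{U_0}\ip{P(Ex+Fu)}{Ex+Fu}\,\nu(dz).
\end{align*}
The next lemma is a version of the known link between uniform convexity and Riccati equations \cite{SLY,DWXZ}. We include a proof of the form we need.

\begin{lemma}\label{barrier}
Let Assumptions \ref{A1} and \ref{A2} hold, and extend the coefficients to $t<0$ by their values at $0$. There are $\tau,\eta>0$ and $P_1,P_2\in C^1([-\tau,T];\Sym^n)$, with $\frac\beta2$-H\"older derivatives and $P_1(T)=P_2(T)=G$, such that for all $t,x,u_1,u_2$,
\begin{align}
\ip{\dot P_1(t)x}{x}+q(t,P_1(t);x,u_1,0)&\ge\eta(|x|^2+|u_1|^2),\label{bar1}\\
\ip{\dot P_2(t)x}{x}+q(t,P_2(t);x,0,u_2)&\le-\eta(|x|^2+|u_2|^2).\label{bar2}
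\end{align}
The existence of $P_1$ requires only part (a) of UCC.
\end{lemma}

\begin{proof}
Set $u_2=0$, and let $J^\eta$ be $\widetilde J$ with $\eta(|x|^2+|u_1|^2)$ subtracted from $\ell$. A state started at zero satisfies $\EE\int|X|^2dt\le K\|u_1\|^2$. So for small $\eta$ we have $J^\eta(s,0;u_1)\ge\frac\delta2\|u_1\|^2$ for every $s$. Since $J^\eta$ is a bounded quadratic form in $(x,u_1)$, it follows that
\begin{equation}\label{bd}
\big|\inf\nolimits_{u_1}J^\eta(s,x;u_1)\big|\le K|x|^2,
\end{equation}
where the infimum is unconstrained and $K$ does not depend on $s$. Write
\[
q(t,P;x,u_1,0)-\eta(|x|^2+|u_1|^2)=\ip{\mathsf Mx}{x}+2\ip{\mathsf Lx}{u_1}+\ip{\mathsf Nu_1}{u_1},
\]
with matrices depending on $(t,P)$. A constant control $e$ on $[T-h,T]$, started from the zero state, costs $h\ip{\mathsf N(T,G)e}{e}+o(h)$. Hence $\mathsf N(T,G)\succeq\frac\delta2I$. The equation
\[
\dot P+\mathsf M-\mathsf L^\top\mathsf N^{-1}\mathsf L=0,\qquad P(T)=G,
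\]
thus has a maximal backward solution with $\mathsf N\succ0$. For $s$ in its interval of existence, It\^o's formula gives
\[
J^\eta(s,x;u_1)=\ip{P(s)x}{x}+\EE\int_s^T\big|\mathsf N^{1/2}(u_1+\mathsf N^{-1}\mathsf LX)\big|^2dt.
\]
By \eqref{bd}, $|P(s)|\le K$. Now take $x=0$, $u_1=e$ on $[s,s+h]$, and $u_1=-\mathsf N^{-1}\mathsf LX(t-)$ afterwards. This yields $h\ip{\mathsf N(s,P(s))e}{e}+o(h)\ge\frac\delta2h|e|^2$, so $\mathsf N(s,P(s))\succeq\frac\delta2I$. These two bounds show that the solution exists on $[0,T]$. Call it $P_1$. Completing the square gives \eqref{bar1}.

The same argument for $-\widetilde J$ with $u_1=0$ produces $-P_2$. Finally, extend $P_k$ affinely to $t<0$ with slope $\dot P_k(0)$. After halving $\eta$, both inequalities persist on some interval $[-\tau,T]$.
\end{proof}

Put $p_k(t,x)=\ip{P_k(t)x}{x}$ and
\[
\cK_t=\{\phi:\RR^n\to\RR:\ \phi-p_1(t,\cdot)\text{ and }p_2(t,\cdot)-\phi\text{ are convex}\}.
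\]
A function in $\cK_t$ is semiconvex and semiconcave. Its gradient is therefore Lipschitz, with a constant $L$ independent of $t$, and $2P_1(t)\preceq\nabla^2\phi\preceq2P_2(t)$ a.e.

\section{The Isaacs equation and open-loop saddle points}

Let $\widetilde b=b-\int_{U_0}\gamma\,\nu(dz)$. For continuous $\phi:\RR^n\to\RR$ define
\[
H[\phi](t,x,u,p,M)=\ell+\ip{p}{\widetilde b}+\tfrac12\tr(\sigma^\top M\sigma)+\int_{U_0}\big(\phi(x+\gamma)-\phi(x)\big)\nu(dz)
\]
and $H^*[\phi]=\inf_{u_1\in\Pi_1}\sup_{u_2\in\Pi_2}H[\phi]$. For a function $v(t,x)$ we abbreviate $H[v(t,\cdot)]$ to $H[v]$. The Isaacs equation is
\begin{equation}\label{isaacs}
v_t+H^*[v](t,x,\nabla v,\nabla^2v)=0,\qquad v(T,x)=\ip{Gx}{x}.
\end{equation}

\begin{proposition}\label{ham}
If \eqref{bar1} holds, $\phi-p_1(t,\cdot)$ is convex and $M\succeq2P_1(t)$, then $H[\phi]-\eta|u_1|^2$ is convex in $u_1$. If also \eqref{bar2} holds, $\phi\in\cK_t$ and $M\preceq2P_2(t)$, then $H[\phi]$ is $\eta$-convex--concave in $u$ and has a unique saddle point $\theta[\phi](t,x,p,M)\in\Pi$.
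\end{proposition}

\begin{proof}
Up to terms affine in $u$, $H[\phi]$ equals
\[
q(t,P_1;0,u)+\tfrac12\tr\big(\sigma^\top(M-2P_1)\sigma\big)+\int_{U_0}\big(\phi-p_1(t,\cdot)\big)(x+\gamma)\,\nu(dz).
\]
The last two terms are convex in $u$, and \eqref{bar1} with $x=0$ handles the first. The argument for $u_2$ is symmetric. Lemma \ref{saddle} gives the saddle point.
\end{proof}

We will estimate $\theta[\phi]$ by combining \eqref{stab} with the formula
\begin{equation}\label{grad}
\nabla_uH[\phi]=2Ru+\Big(B-\int_{U_0}F\,d\nu\Big)^{\!\top}p+\sum_jD_j^\top M\sigma_j+\int_{U_0}F^\top\nabla\phi(x+\gamma)\,d\nu .
\end{equation}

\begin{definition}\label{regular}
Let $\mathcal O=\RR^n$. A continuous function $v$ on $[0,T]\times\RR^n$ is \emph{regular} if $v(T,x)=\ip{Gx}{x}$, $v(t,\cdot)\in\cK_t$ for all $t$, the derivatives $v_t,\nabla v,\nabla^2v,\nabla^3v$ are continuous on $[0,T)\times\mathcal O$, and $|v|+|v_t|\le K(1+|x|^2)$ there. In the conic case we also allow $\mathcal O=\RR^n\setminus\{0\}$, provided that each $v(t,\cdot)$ is positively $2$-homogeneous.
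\end{definition}

For a regular $v$ and $t<T$ define the feedback
\begin{equation}\label{feedback}
\Theta(t,x)=(\Theta_1,\Theta_2)(t,x)=\theta[v]\big(t,x,\nabla v(t,x),\nabla^2v(t,x)\big).
\end{equation}
If $\mathcal O=\RR^n\setminus\{0\}$, we define $\nabla^2v(t,0)$ as the mean of $\nabla^2v(t,\cdot)$ over the unit sphere. It lies between $2P_1(t)$ and $2P_2(t)$. In that case \eqref{grad} vanishes at $(x,u)=(0,0)$, so $\Theta(t,0)=0$, and both $v_t$ and $H^*[v]$ vanish at $x=0$.

By \eqref{stab} and \eqref{grad}, $\Theta$ is continuous, $|\Theta|\le K(1+|x|)$, and $\Theta$ is locally Lipschitz in $x\in\mathcal O$, uniformly for $t\le T'<T$. If $\mathcal O=\RR^n\setminus\{0\}$, then $\Theta(t,\cdot)$ is positively $1$-homogeneous, and hence Lipschitz on all of $\RR^n$, uniformly for $t\le T'$.

Consequently \eqref{state} has a unique strong solution when one or both controls are replaced by $\Theta_k(t,X(t-))$. Indeed, this holds on each $[s,T']$, and linear growth bounds $\EE\sup_{t\le T'}|X(t)|^2$ independently of $T'$. The resulting controls are admissible. We write $J(s,x;\Theta_1,u_2)$ and $J(s,x;u_1,\Theta_2)$ for the corresponding costs.

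\begin{theorem}\label{verif}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $v$ be regular and satisfy
\[
|v_t+H^*[v](t,x,\nabla v,\nabla^2v)|\le\rho\quad\text{on }[0,T)\times\mathcal O
\]
for some $\rho\ge0$. Then $|V-v|\le\rho T$, and for all $(s,x)$ and all $u_k\in\cU_k$,
\begin{equation}\label{closed}
J(s,x;\Theta_1,u_2)-\rho T\le v(s,x)\le J(s,x;u_1,\Theta_2)+\rho T .
\end{equation}
If $\rho=0$, the open-loop saddle point and its state satisfy $u^*(t)=\Theta(t,X^*(t-))$.
\end{theorem}

\begin{proof}
We claim that for every admissible $u$,
\begin{equation}\label{ito}
J(s,x;u)=v(s,x)+\EE\int_s^T\big(v_t+H[v](t,X,u,\nabla v,\nabla^2v)\big)dt .
\end{equation}
If $\mathcal O=\RR^n$, apply It\^o's formula on $[s,T']$ and let $T'\uparrow T$. The Hessian is bounded, the gradient grows linearly and $\EE\sup|X|^2<\infty$. So the stochastic integrals are martingales and dominated convergence applies.

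If $\mathcal O=\RR^n\setminus\{0\}$, apply It\^o's formula to the convolution of $v(t,\cdot)$ with a radial mollifier. The same growth bounds hold uniformly. The derivatives of the convolution converge to $v_t,\nabla v,\nabla^2v$ at every point. This includes the origin, where by homogeneity the mollified Hessian always equals the spherical mean. Dominated convergence gives \eqref{ito}.

Inserting \eqref{gap} for $H[v]$ into \eqref{ito} yields
\[
J(s,x;\Theta_1,u_2)\le v(s,x)+\rho T-\eta\|u_2-\Theta_2(\cdot,X)\|^2 ,
\]
and the symmetric inequality for $(u_1,\Theta_2)$. This proves \eqref{closed}.

Let $X'$ be the state under $(\Theta_1,u_2^*)$, and put $u_1'(t)=\Theta_1(t,X'(t-))$. By \eqref{gap} for $J$,
\[
V(s,x)+\delta\|u_1'-u_1^*\|^2\le J(s,x;u_1',u_2^*)\le v(s,x)+\rho T-\eta\|u_2^*-\Theta_2(\cdot,X')\|^2 .
\]
Thus $V\le v+\rho T$, and symmetrically $V\ge v-\rho T$. If $\rho=0$, both norms vanish. Then $u_1'=u_1^*$, so $X'=X^*$ and $u^*(t)=\Theta(t,X^*(t-))$.
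\end{proof}

\section{Solvability of the Isaacs equation}

We now state the main results. Nondegenerate points were defined in \eqref{nd}.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] Every nondegenerate point of $[0,T)\times\RR^n$ has a relative neighbourhood on which $V$ and $\nabla V$ belong to $C^{2+\beta}$ and $V$ satisfies \eqref{isaacs} pointwise.
\item[(ii)] Suppose all points of $[0,T)\times\RR^n$ are nondegenerate or, in the conic case, all those with $x\ne0$. Then $V$ is a regular solution of \eqref{isaacs}. Its feedback \eqref{feedback} has linear growth and is locally Lipschitz in $x$, uniformly for $t\le T'<T$. In the conic case it is positively homogeneous and globally Lipschitz in $x$, with the same uniformity. For every $(s,x)$ the closed-loop equation has a unique strong solution $X^*$, the open-loop saddle point is
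\[
u^*(t)=\Theta(t,X^*(t-)),
\]
and $J(s,x;\Theta_1,u_2)\le V(s,x)\le J(s,x;u_1,\Theta_2)$ for all $u_k\in\cU_k$.
\item[(iii)] Without any nondegeneracy, for each $\rho>0$ there is a continuous $\Pi$-valued feedback $\Theta$ on $[0,T)\times\RR^n$, locally Lipschitz in $x$ and of linear growth, such that for all $(s,x)$ and $u_k\in\cU_k$,
\[
J(s,x;\Theta_1,u_2)-\rho\le V(s,x)\le J(s,x;u_1,\Theta_2)+\rho.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{onesided}
Let Assumption \ref{A1} hold with coefficients independent of $t$, and assume only part (a) of UCC. Let $\Pi_1$ be compact and convex, and let $\Pi_2$ be any nonempty compact set. Suppose $\sigma(x,u)$ has rank $n$ for all $(x,u)\in\RR^n\times\Pi$. Then \eqref{isaacs} has exactly one solution of at most quadratic growth in $C([0,T]\times\RR^n)\cap C^{1,2}([0,T)\times\RR^n)$. The same holds when $\inf_{u_1}\sup_{u_2}$ is replaced by $\sup_{u_2}\inf_{u_1}$.
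\end{theorem}

The proofs rest on two auxiliary results. The first is the regularity theorem for Isaacs equations on which everything else depends. It imposes no convexity on the maximizer.

\begin{theorem}\label{EK}
Let $O=I_0\times\BB$, where $I_0$ is a bounded open interval and $\BB\subset\RR^n$ is an open ball. Let $\cA_1$ be a nonempty convex set, $\cA_2$ a nonempty set and $c\in(0,1)$. Let $\Sigma(t,x,u)$, a matrix with $n$ rows, and $g(t,x,u)\in\RR$ be bounded in $C^\beta(O)$ uniformly in $u\in\cA_1\times\cA_2$. Assume that
\[
\Sigma\text{ is affine in }u_1,\qquad g\text{ is convex in }u_1,\qquad cI\preceq\Sigma\Sigma^\top\preceq c^{-1}I .
\]
Let $w\in C(\overline O)\cap\Wl(O)$ satisfy $|w_t|\le c^{-1}$, $cI\preceq\nabla^2w\preceq c^{-1}I$ and
\begin{equation}\label{abstract}
w_t+\inf_{u_1\in\cA_1}\sup_{u_2\in\cA_2}\Big\{\tfrac12\tr(\Sigma^\top\nabla^2w\,\Sigma)+g\Big\}=0
\end{equation}
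a.e.\ in $O$. Then $w\in C^{2+\alpha}_{\rm loc}(O)$ for some $\alpha=\alpha(n,c,\beta)\in(0,\beta]$. The same holds with the infimum and supremum interchanged.
\end{theorem}

\begin{proof}
\emph{Step 1: the Legendre transform.} For $(t,y)\in I_0\times\RR^n$ let
\[
w^*(t,y)=\max_{x\in\overline\BB}\{\ip xy-w(t,x)\}.
\]
By strong convexity the maximizer $\chi(t,y)$ is unique, equals $\nabla w^*(t,y)$, and is $c^{-1}$-Lipschitz in $y$. Also $w^*$ is $c^{-1}$-Lipschitz in $t$. So $w^*\in\Wl$, and $\chi$ is locally Lipschitz for the parabolic distance by Lemma \ref{taylor}.

The set $O^*=\{(t,y):\chi(t,y)\in\BB\}$ is open. The map $(t,x)\mapsto(t,\nabla w(t,x))$ is a homeomorphism of $O$ onto $O^*$, with inverse $(t,y)\mapsto(t,\chi(t,y))$. It is bi-Lipschitz for each fixed $t$, so by Fubini's theorem it and its inverse preserve null sets. For a.e.\ $(t,y)\in O^*$, with $x=\chi(t,y)$,
\begin{equation}\label{legendre}
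\nabla^2w^*(t,y)=\big(\nabla^2w(t,x)\big)^{-1},\qquad w^*_t(t,y)=-w_t(t,x).
\end{equation}
The first identity is the chain rule. The second holds because $r\mapsto w^*(r,y)+w(r,x)-\ip xy$ is nonnegative and vanishes at $r=t$.

Let $\cS=\{S\in\Sym^n:cI\preceq S\preceq c^{-1}I\}$. For $(t,y)\in O^*$ and $S\in\cS$ put
\[
\Phi(t,y,S)=\inf_{u_1\in\cA_1}\sup_{u_2\in\cA_2}\Big\{\tfrac12\tr(\Sigma^\top S^{-1}\Sigma)+g\Big\},
\]
with $\Sigma$ and $g$ evaluated at $(t,\chi(t,y),u)$, and with the two operations in the same order as in the equation for $w$. Then $\Phi$ is locally $C^\beta$ in $(t,y)$, uniformly in $S\in\cS$. By \eqref{legendre},
\begin{equation}\label{dual}
\nabla^2w^*\in\cS,\qquad w^*_t-\Phi(t,y,\nabla^2w^*)=0\qquad\text{a.e. in }O^*.
\end{equation}

\emph{Step 2: $\Phi$ is convex in $S$.} Completing the square gives
\begin{equation}\label{square}
\tfrac12\tr(\Sigma^\top S^{-1}\Sigma)=\sup_Z\Big\{\tr(Z^\top\Sigma)-\tfrac12\tr(Z^\top SZ)\Big\},
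\end{equation}
where $Z$ ranges over matrices of the same size as $\Sigma$. For fixed $Z$ and $u_2$, the expression on the right is affine in $(u_1,S)$. Hence the expression in braces in the definition of $\Phi$ is jointly convex in $(u_1,S)$. A supremum over $u_2$ preserves convexity. So does minimization of a jointly convex function over the convex set $\cA_1$. Thus $\Phi$ is convex in $S$, in either order.

\emph{Step 3: ellipticity and extension.} Let $S,S'\in\cS$ and $S_\mu=S'+\mu(S-S')$. Differentiating $S_\mu^{-1}$ in $\mu$ gives, for every $u$,
\[
\tfrac12\tr\big(\Sigma^\top(S'^{-1}-S^{-1})\Sigma\big)=\tr\big(a\,(S-S')\big),\qquad a=\tfrac12\int_0^1S_\mu^{-1}\Sigma\Sigma^\top S_\mu^{-1}d\mu .
\]
Here $\lambda I\preceq a\preceq\Lambda I$ with $\lambda=c^3/2$ and $\Lambda=c^{-3}/2$. Therefore
\begin{equation}\label{ell}
\Phi(t,y,S')-\Phi(t,y,S)\ge\cM^-(S-S').
\end{equation}
For arbitrary $S\in\Sym^n$ define
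\[
\cG(t,y,S)=\sup_{S'\in\cS}\big\{-\Phi(t,y,S')+\cM^-(S-S')\big\}.
\]
By \eqref{ell}, $\cG=-\Phi$ for $S\in\cS$. The expression in braces is jointly concave in $(S,S')$ and $\cS$ is convex, so $\cG$ is concave in $S$. Moreover $\cG$ inherits the ellipticity bounds of $\cM^-$ and the H\"older bound of $\Phi$.

By \eqref{dual} and Theorem \ref{known}(i), $w^*\in C^{2+\alpha}_{\rm loc}(O^*)$. Now \eqref{legendre} reads
\[
w_t=-w_t^*(t,\nabla w),\qquad\nabla^2w=\big(\nabla^2w^*(t,\nabla w)\big)^{-1}\qquad\text{a.e. in }O.
\]
Both right-hand sides belong to $C^\alpha_{\rm loc}(O)$ by Lemma \ref{taylor}.
\end{proof}

\begin{remark}
Suppose the order is $\sup_{u_2}\inf_{u_1}$, $\cA_1$ is compact and $g$ is continuous in $u_1$. Then \eqref{square} and the minimax theorem give
\[
-\Phi(t,y,S)=\inf_{u_2,Z}\Big\{\tfrac12\tr(Z^\top SZ)-\min_{u_1}\big[\tr(Z^\top\Sigma)+g\big]\Big\}.
\]
This is the Bellman operator of a single controller who chooses both $u_2$ and the volatility $Z$ of the dual variable.
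\end{remark}

The second auxiliary result supplies a solution to which Theorem \ref{EK} applies.

\begin{lemma}\label{scheme}
Let Assumption \ref{A1} hold, and let $P_1,P_2$ have the properties in Lemma \ref{barrier}. There is a continuous function $v$ on $[-\tau,T]\times\RR^n$, belonging to $\Wl$, such that $v(t,\cdot)\in\cK_t$, $|v|+|v_t|\le K(1+|x|^2)$, and $v$ satisfies the terminal condition and, almost everywhere, the equation in \eqref{isaacs}. In the conic case $v(t,\cdot)$ is positively $2$-homogeneous.
\end{lemma}

\begin{proof}
Let $-\tau=t_0<\dots<t_l=T$ be a uniform grid with step $h$, where $h\nu(U_0)<1$. Let $\xi$ be uniform on $\{-1,1\}^d$. With coefficients evaluated at $(t_i,x,u)$, put
\[
\cT_i\phi(x,u)=h\ell+\big(1-h\nu(U_0)\big)\EE\,\phi\big(x+h\widetilde b+\sqrt h\,\sigma\xi\big)+h\int_{U_0}\phi(x+\gamma)\,\nu(dz).
\]
This operator is monotone in $\phi$ and commutes with adding constants. Define
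\begin{equation}\label{recursion}
v_l(x)=\ip{Gx}{x},\qquad v_i(x)=\inf_{u_1\in\Pi_1}\sup_{u_2\in\Pi_2}\cT_iv_{i+1}(x,u).
\end{equation}

\emph{Step 1: $v_i\in\cK_{t_i}$ for small $h$.} Since $\EE\xi=0$ and $\EE\xi\xi^\top=I$, the function
\[
\pi_k(x,u)=\cT_i[p_k(t_{i+1},\cdot)](x,u)-p_k(t_i,x)
\]
is a polynomial of degree at most two whose coefficients are $O(h)$. Its quadratic part is
\[
h\big[\ip{\dot P_k(t_i)x}{x}+q(t_i,P_k(t_i);x,u)\big]+o(h)(|x|^2+|u|^2),
\]
uniformly in $i$. By \eqref{bar1}, for small $h$ the function $\pi_1-\frac{\eta h}2(|x|^2+|u_1|^2)$ is convex in $(x,u_1)$. By \eqref{bar2}, $\pi_2+\frac{\eta h}2(|x|^2+|u_2|^2)$ is concave in $(x,u_2)$.

We have $v_l\in\cK_T$. Suppose $v_{i+1}\in\cK_{t_{i+1}}$. The arguments of $\phi$ in $\cT_i\phi$ are affine in $(x,u)$. Hence $\cT_iv_{i+1}-p_1(t_i,x)$ is $\pi_1$ plus a convex function, and $\cT_iv_{i+1}-p_2(t_i,x)$ is $\pi_2$ plus a concave function. In particular $\cT_iv_{i+1}(x,\cdot)$ is $\frac{\eta h}2$-convex--concave, so it has a saddle point $\hat u(x)$ and $v_i$ is finite.

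For $\cT_iv_{i+1}-p_1$, the supremum over $u_2$ is jointly convex in $(x,u_1)$, and its infimum over the convex set $\Pi_1$ is convex in $x$. For $\cT_iv_{i+1}-p_2$, the supremum over the convex set $\Pi_2$ is concave in $x$, and so is the infimum of these functions over $u_1$. Thus $v_i\in\cK_{t_i}$.

\emph{Step 2: compactness.} Step 1 gives $\pi_1(x,u_1,0)\ge-Kh$ and $\pi_2(x,0,u_2)\le Kh$. Taking $u_2=0$, respectively $u_1=0$, in \eqref{recursion}, we get by induction
\[
p_1(t_i,\cdot)-K(T-t_i)\le v_i\le p_2(t_i,\cdot)+K(T-t_i).
\]
Since $\nabla v_i$ is $L$-Lipschitz, $|\nabla v_i(x)|\le K(1+|x|)$. Using this Lipschitz bound again, and $\EE\xi=0$ to cancel the terms of order $\sqrt h$, we obtain
\[
|\nabla_u\cT_iv_{i+1}(x,0)|\le Kh(1+|x|),\qquad
|\cT_iv_{i+1}(x,u)-v_{i+1}(x)|\le Kh(1+|x|^2+|u|^2).
\]
By \eqref{stab}, $|\hat u(x)|\le K(1+|x|)$. Therefore $|v_i-v_{i+1}|\le Kh(1+|x|^2)$.

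Interpolate linearly in time. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly as $h\to0$. The limit $v$ has the asserted bounds and terminal value, and $v(t,\cdot)\in\cK_t$. In the conic case \eqref{recursion} preserves $2$-homogeneity.

\emph{Step 3: the equation.} We use the consistency argument of \cite{BS}. Let $\psi\in C^{1,2}$, and let $v-\psi$ have a strict local maximum at an interior point $(\bar t,\bar x)$. Put $\Pi_k^r=\{u_k\in\Pi_k:|u_k|\le r\}$. For large $r$ and $x$ near $\bar x$, Step 2 allows us to replace $\Pi_k$ by $\Pi_k^r$ in \eqref{recursion}.

Let $(t_i,x_h)$ maximize $v_i(x)-\psi(t_i,x)$ over the grid times and points of a small fixed compact neighbourhood of $(\bar t,\bar x)$. Then $(t_i,x_h)\to(\bar t,\bar x)$, and for $y$ near $\bar x$,
\[
v_{i+1}(y)-v_i(x_h)\le\psi(t_{i+1},y)-\psi(t_i,x_h).
\]
Subtracting $v_i(x_h)$ in \eqref{recursion} and dividing by $h$ gives
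\begin{align*}
0\le\inf_{\Pi_1^r}\sup_{\Pi_2^r}\Big\{\ell&+\frac{1-h\nu(U_0)}h\,\EE\big[\psi(t_{i+1},x_h+h\widetilde b+\sqrt h\sigma\xi)-\psi(t_i,x_h)\big]\\
&+\int_{U_0}\big(v_{i+1}(x_h+\gamma)-v_i(x_h)\big)\nu(dz)\Big\}.
\end{align*}
The expression in braces converges uniformly on $\Pi_1^r\times\Pi_2^r$. Hence, at $(\bar t,\bar x)$,
\begin{equation}\label{visc}
\psi_t+\inf_{\Pi_1^r}\sup_{\Pi_2^r}H[v](\bar t,\bar x,u,\nabla\psi,\nabla^2\psi)\ge0 .
\end{equation}
At a strict local minimum the reverse inequality follows in the same way.

At almost every point, $v$ has the expansion of Lemma \ref{taylor} and $2P_1\preceq\nabla^2v\preceq2P_2$. At such a point there are $C^{1,2}$ functions touching $v$ strictly from above and from below, with derivatives $(v_t,\nabla v,\nabla^2v)$ there \cite[Lemma V.4.1]{FSo}. So $v$ satisfies the truncated equation at that point for all large $r$. By Proposition \ref{ham}, the Hamiltonian has a saddle point on $\Pi$, and the truncation has no effect once $r$ is large.
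\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $v$ be given by Lemma \ref{scheme}. We first prove the regularity in (i) for $v$, and then show that $v=V$.

In the conic case set $\widehat H=H[v]+\frac12\ip{Mx}{x}-v(t,x)$. The added terms do not depend on $u$. They cancel at $M=\nabla^2v$, by Euler's identity $\ip{\nabla^2v\,x}{x}=2v$. Outside the conic case set $\widehat H=H[v]$. In both cases $v$ solves \eqref{isaacs} a.e.\ with $\widehat H$ in place of $H[v]$, the saddle point is still $\theta[v]$, and $\widehat H$ depends on $M$ only through the term $\frac12\tr(\widehat\sigma^\top M\widehat\sigma)$.

\emph{Step 1: H\"older continuity of the Hessian.} Let $(\bar t,\bar x)\in[0,T)\times\RR^n$ be nondegenerate. By \eqref{stab} and \eqref{grad},
\begin{equation}\label{thetabd}
|\theta[v](t,x,p,M)|\le K(1+|x|+|p|)\qquad\text{if }2P_1(t)\preceq M\preceq2P_2(t).
\end{equation}
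So near $(\bar t,\bar x)$ the equation holds with the compact convex control sets $\Pi_k^r$, for a fixed large $r$. By \eqref{nd} and compactness, $\widehat\sigma\widehat\sigma^\top$ is uniformly positive definite on $O\times\Pi_1^r\times\Pi_2^r$ for a small cylinder $O$ around $(\bar t,\bar x)$.

Choose $\kappa>0$ with $\kappa\sum_j|D_j(t)|^2\le\eta$ for all $t$, and put
\[
w=v-p_1+\kappa|x|^2,\qquad
g(t,x,u)=\ip{\dot P_1x}{x}+\widehat H\big(t,x,u,\nabla v(t,x),2P_1\big)-\kappa\tr(\widehat\sigma^\top\widehat\sigma).
\]
Then $w$ solves \eqref{abstract} a.e.\ in $O$, with $\Sigma=\widehat\sigma$ and $\cA_k=\Pi_k^r$. The derivatives $w_t$ and $\nabla^2w$ are bounded on $O$, and $\nabla^2w\succeq2\kappa I$. The function $g$ is convex in $u_1$ by the first assertion of Proposition \ref{ham} and the choice of $\kappa$. It is bounded in $C^\beta(O)$, uniformly in $u$, by Assumption \ref{A1} and Lemmas \ref{taylor} and \ref{barrier}. Theorem \ref{EK} shows that $w$, and hence $v$, belongs to $C^{2+\alpha}_{\rm loc}(O)$. By continuity the equation holds everywhere in $O$.

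\emph{Step 2: the third derivative.} Let $f_\mu$, $\mu\in[0,1]$, be functions with saddle points $\hat u^\mu$ and saddle values $m(\mu)$. The saddle inequalities give
\[
(f_{\mu'}-f_\mu)(\hat u_1^{\mu'},\hat u_2^{\mu})\le m(\mu')-m(\mu)\le(f_{\mu'}-f_\mu)(\hat u_1^{\mu},\hat u_2^{\mu'}).
\]
If $\hat u^\mu$ is continuous in $\mu$ and $\partial_\mu f_\mu(u)$ is jointly continuous, it follows that
\begin{equation}\label{envelope}
m'(\mu)=(\partial_\mu f_\mu)(\hat u^\mu).
\end{equation}

Fix a unit vector $e$ and a small $a>0$. Put $v^a(t,x)=\big(v(t,x+ae)-v(t,x)\big)/a$ and
\[
x_\mu=x+\mu ae,\qquad p_\mu=\nabla v+\mu a\nabla v^a,\qquad M_\mu=\nabla^2v+\mu a\nabla^2v^a .
\]
The pair $(p_\mu,M_\mu)$ is a convex combination of the values of $(\nabla v,\nabla^2v)$ at $(t,x)$ and $(t,x+ae)$. So $2P_1\preceq M_\mu\preceq2P_2$. On a smaller cylinder, $(p_\mu,M_\mu)$ is bounded in $C^\alpha$ uniformly in $a$ and $\mu$. The same is true of $\theta_\mu=\theta[v](t,x_\mu,p_\mu,M_\mu)$, by \eqref{stab}, \eqref{grad}, \eqref{thetabd} and Lemma \ref{taylor}. These estimates also show that $\theta_\mu$ is continuous in $\mu$.

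Subtract the equations at $x+ae$ and $x$, and use \eqref{envelope}. This gives
\[
v^a_t+\int_0^1\Big\{\tfrac12\tr\big(\widehat\sigma\widehat\sigma^\top\nabla^2v^a\big)+\ip{\widetilde b}{\nabla v^a}+\ip{\nabla_x\widehat H}{e}\Big\}d\mu=0,
\]
where $\widehat\sigma$, $\widetilde b$ and $\nabla_x\widehat H$ are evaluated at $(t,x_\mu,\theta_\mu,p_\mu,M_\mu)$. The partial derivative $\nabla_x\widehat H$ involves $v$ only through $\nabla v(t,x_\mu)$ and $\nabla v(t,x_\mu+\gamma)$. Lemma \ref{taylor} controls these terms wherever the jump lands. Hence this linear equation for $v^a$ has coefficients bounded in $C^\alpha$ independently of $a$. It is uniformly parabolic near $(\bar t,\bar x)$, because $\theta_\mu$ stays in a bounded subset of $\Pi$.

The functions $v^a$ are locally bounded uniformly in $a$. Applying Theorem \ref{known}(ii) and letting $a\to0$ gives $\nabla v\in C^{2+\alpha}$ near $(\bar t,\bar x)$. By Lemma \ref{taylor}, $\nabla^2v$ is then Lipschitz for the parabolic distance. We may therefore repeat this step with $\beta$ in place of $\alpha$, which gives $\nabla v\in C^{2+\beta}$. The equation gives $v_t\in C^\beta$, so $v\in C^{2+\beta}$ as well.

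\emph{Step 3: identification with the value.} For $\varepsilon\in(0,1]$ replace $\sigma$ by the $n\times(d+n)$ matrix $(\sigma,\varepsilon I)$. This adds only inhomogeneous terms, so $q$, $P_1$, $P_2$ and $L$ are unchanged. Every point is now nondegenerate. Let $v_i^\varepsilon$ be the corresponding functions \eqref{recursion}. Let $v^\varepsilon$ be their limit along a subsequence of the grids that define $v$.

By Steps 1 and 2, $v^\varepsilon$ is regular with $\mathcal O=\RR^n$. In terms of the original Hamiltonian, its equation gives
\[
\big|v^\varepsilon_t+H^*[v^\varepsilon](t,x,\nabla v^\varepsilon,\nabla^2v^\varepsilon)\big|=\tfrac12\varepsilon^2|\Delta v^\varepsilon|\le\tfrac12nL\varepsilon^2 .
\]
Theorem \ref{verif}, applied to the original game, yields $|V-v^\varepsilon|\le\frac12nLT\varepsilon^2$. Together with \eqref{closed}, this proves (iii).

On functions with $L$-Lipschitz gradient, the perturbed and unperturbed operators $\cT_i$ differ by at most $\frac12nL\varepsilon^2h$, because the added noise is independent and centred. Each step of \eqref{recursion} is nonexpansive for the uniform distance. So $|v_i^\varepsilon-v_i|\le\frac12nL\varepsilon^2(T-t_i)$. Passing to the limit gives $|v-V|\le nLT\varepsilon^2$ on $[0,T]\times\RR^n$ for every $\varepsilon$. Thus $v=V$, which proves (i).

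Under the hypothesis of (ii), part (i) and Lemma \ref{scheme} show that $V$ is a regular solution of \eqref{isaacs}. The remaining assertions follow from Theorem \ref{verif} with $\rho=0$ and the discussion preceding it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
The argument is the same for both orders. Lemma \ref{barrier} provides $P_1$. Define $v_i$ by \eqref{recursion} in the chosen order. As in Step 1 of Lemma \ref{scheme}, $v_i-p_1(t_i,\cdot)$ is convex.

Let $\|\phi\|_*=\sup_x|\phi(x)|/(1+|x|^2)$. The map $v_{i+1}\mapsto v_i$ does not depend on $i$. Since $\Pi$ is compact, this map is $(1+Kh)$-Lipschitz for $\|\cdot\|_*$, and $\|v_{l-1}-v_l\|_*\le Kh$. Therefore $\|v_i-v_{i+1}\|_*\le Kh$ and $\|v_i\|_*\le K$ for all $i$. By semiconvexity the $v_i$ are locally Lipschitz, uniformly in $i$ and $h$. A subsequence thus converges locally uniformly to a locally Lipschitz function $v$ of quadratic growth, with $v-p_1$ convex in $x$. The proof of \eqref{visc} and of its reverse applies, with $\Pi_k^r=\Pi_k$.

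We next bound the Hessian from above. Fix a ball $\BB$ and $\bar t\in(-\tau,T)$. Suppose a $C^2$ function $\phi$ touches $f=(v-p_1)(\bar t,\cdot)$ strictly from below at $\bar x\in\BB$. Put $\psi_j=p_1+\phi-j(t-\bar t)^2$. As $j\to\infty$, $v-\psi_j$ has local minima converging to $(\bar t,\bar x)$. At these points $\partial_t\psi_j$ and $\nabla\psi_j$ are bounded by the local Lipschitz constant of $v$. The reverse of \eqref{visc} and the nondegeneracy of $\sigma$ give, in the limit, $\cM^-(\nabla^2\phi(\bar x))\le K_0$. The constants $\lambda,\Lambda,K_0$ depend on $\BB$ but not on $\bar t$ or $\phi$.

By Theorem \ref{known}(iii), $v\in\Wl$. As in Lemma \ref{scheme}, $v$ solves the equation a.e. Step 1 of the proof of Theorem \ref{main} now applies with $\cA_k=\Pi_k$. No truncation is needed, and only the first assertion of Proposition \ref{ham} is used. Hence $v\in C^{1,2}([0,T)\times\RR^n)$.

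For uniqueness, let $v,v'$ be two solutions. Let $\mathcal L^u\phi=H[\phi](t,x,u,\nabla\phi,\nabla^2\phi)-\ell$, and put $\zeta=e^{K(T-t)}(1+|x|^2)^2$. For large $K$ we have $\zeta_t+\mathcal L^u\zeta\le-1$ for all $u\in\Pi$. Suppose $f=v-v'-\varepsilon\zeta$ is positive somewhere, where $\varepsilon>0$. Then $f$ attains its global maximum at a point with $t<T$, and there $f_t+\mathcal L^uf\le0$ for every $u$. At that point
\[
v_t+\mathcal L^uv+\ell\le v'_t+\mathcal L^uv'+\ell-\varepsilon\qquad\text{for all }u\in\Pi.
\]
Taking the infimum and supremum gives $0\le-\varepsilon$, a contradiction. So $v\le v'$, and by symmetry $v=v'$.
\end{proof}

\begin{remark}
Nondegeneracy cannot be omitted from Theorem \ref{main}(i). Take $n=2$, $\Pi_1=\Pi_2=[0,\infty)$, $dX_1=u_1dt$, $dX_2=0$ and $J=\EE[\int_s^T(u_1^2-u_2^2)dt+X_1(T)^2]$. Then UCC holds, but
\[
V(t,x)=(x_1^+)^2+\frac{(x_1^-)^2}{1+T-t}
\]
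is not twice differentiable on the line $x_1=0$ for $t<T$.
\end{remark}

\begin{remark}
In the conic case with $n=1$, every $x\ne0$ is nondegenerate. Homogeneity gives
\[
V(t,x)=V(t,1)(x^+)^2+V(t,-1)(x^-)^2,\qquad\Theta(t,x)=\Theta(t,1)x^++\Theta(t,-1)x^- .
\]
For $d=1$, equation \eqref{isaacs} at $x=\pm1$ is the extended Riccati system of \cite{TLX} with deterministic coefficients. Thus Theorem \ref{main}(ii) contains their feedback formula for coefficients satisfying Assumption \ref{A1}. In dimension $n$, the two points $\pm1$ are replaced by the unit sphere.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ALL} O. Alvarez, J.-M. Lasry and P.-L. Lions, Convex viscosity solutions and state constraints, \emph{J. Math. Pures Appl.} 76 (1997), 265--288.

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991), 271--283.

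\bibitem{CC03} X. Cabr\'e and L. A. Caffarelli, Interior $C^{2,\alpha}$ regularity theory for a class of nonconvex fully nonlinear elliptic equations, \emph{J. Math. Pures Appl.} 82 (2003), 573--612.

\bibitem{CC} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, AMS, 1995.

\bibitem{CY} L. A. Caffarelli and Y. Yuan, A priori estimates for solutions of fully nonlinear equations with convex level set, \emph{Indiana Univ. Math. J.} 49 (2000), 681--695.

\bibitem{CZ} X. Chen and X. Y. Zhou, Stochastic linear-quadratic control with conic control constraints on an infinite time horizon, \emph{SIAM J. Control Optim.} 43 (2004), 1120--1150.

\bibitem{CKS} M. G. Crandall, M. Kocan and A. \'Swi\k{e}ch, $L^p$-theory for fully nonlinear uniformly parabolic equations, \emph{Comm. Partial Differential Equations} 25 (2000), 1997--2053.

\bibitem{DSW} F. de Feo, A. \'Swi\k{e}ch and L. Wessels, Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions, arXiv:2310.03181.

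\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

\bibitem{ET} I. Ekeland and R. T\'emam, \emph{Convex Analysis and Variational Problems}, SIAM, 1999.

\bibitem{Ev} L. C. Evans, Classical solutions of fully nonlinear, convex, second-order elliptic equations, \emph{Comm. Pure Appl. Math.} 35 (1982), 333--363.

\bibitem{FSo} W. H. Fleming and H. M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{FS} W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989), 293--314.

\bibitem{HS} D. Hern\'andez-Hern\'andez and A. Schied, Robust utility maximization in a stochastic factor model, \emph{Statist. Decisions} 24 (2006), 109--125.

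\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control, arXiv:2311.06512.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, \emph{SIAM J. Control Optim.} 44 (2005), 444--466.

\bibitem{Kr82} N. V. Krylov, Boundedly inhomogeneous elliptic and parabolic equations, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 46 (1982), 487--523.

\bibitem{Kr96} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}, AMS, 1996.

\bibitem{LY} J. Li and Z. Yu, Classical solution to second-order Hamilton--Jacobi--Bellman equation and optimal feedback control for linear-convex problem, arXiv:2512.16291.

\bibitem{NTV} N. Nadirashvili, V. Tkachev and S. Vl\u{a}du\c{t}, A non-classical solution to a Hessian equation from Cartan isoparametric cubic, \emph{Adv. Math.} 231 (2012), 1589--1597.

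\bibitem{NV} N. Nadirashvili and S. Vl\u{a}du\c{t}, Nonclassical solutions of fully nonlinear elliptic equations, \emph{Geom. Funct. Anal.} 17 (2007), 1283--1296.

\bibitem{SW} J. Streets and M. Warren, Evans--Krylov estimates for a nonconvex Monge--Amp\`ere equation, \emph{Math. Ann.} 365 (2016), 805--834.

\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, \emph{SIAM J. Control Optim.} 59 (2021), 1804--1829.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.

\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points, \emph{SIAM J. Control Optim.} 52 (2014), 4082--4121.

\bibitem{TLX} Y. Tang, X. Li and J. Xiong, Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients, arXiv:2603.07428.

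\bibitem{Wang} L. Wang, On the regularity theory of fully nonlinear parabolic equations: II, \emph{Comm. Pure Appl. Math.} 45 (1992), 141--178.

\bibitem{Yuan} Y. Yuan, A Bernstein problem for special Lagrangian equations, \emph{Invent. Math.} 150 (2002), 117--125.

\end{thebibliography}

\end{document}
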